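\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{mathtools,amssymb,amsthm,enumerate}
\usepackage[colorlinks,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\F}{\mathbb{F}_2}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\eps}{\epsilon}
\DeclareMathOperator*{\pr}{\mathbb{P}}
\DeclareMathOperator*{\ex}{\mathbb{E}}
\DeclareMathOperator{\tdeg}{deg_{\pm}}
\DeclareMathOperator{\sgn}{sign}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\Mat}{Mat}
\DeclareMathOperator{\Hom}{Hom}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\wt}{wt}
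\DeclareMathOperator{\clip}{clip}
\DeclareMathOperator{\sqdim}{SQdim}

\title{It Is Undecidable Whether Threshold Degree Is the\\
Distribution-Free SQ Exponent of a Junta}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Fix a Boolean function $f$ of threshold degree $d$, and consider its pattern
matrix class on $n\to\infty$ variables. Gollakota, Karmalkar and
Klivans~\cite{GKK} showed that distribution-free PAC learning of this class takes
$\Omega(n^d\tau^2)$ correlational statistical queries of tolerance $\tau<1/10$.
They asked whether their bounds extend to general statistical queries (SQ).

We show that no algorithm can tell for which $f$ this bound extends. For every
fixed $d\ge19$, given the truth table of a function of threshold degree $d$, it is
undecidable whether general SQ learners need $n^{d-o(1)}\tau^2$ queries. Hence no
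computable notion of degree gives the exact SQ exponent. The exponent need not be
an integer, and the amount by which it can fall short of $d$ has no positive
computable lower bound. The proof identifies the exponent, for suitable $f$, with
that of a sumset problem of Katz--Tao type, and encodes noncommutative matrix
equations in that problem. Whether the exponent can be computably approximated
remains open.
\end{abstract}

\section{Introduction}

The standard route to distribution-free PAC learning is to write the target as the
sign of a low-degree polynomial and then learn a halfspace over the monomials. The
cost of this ``polynomial method'' is governed by the \emph{threshold degree}
$\tdeg(f)$, the least degree of a real polynomial $p$ with $f(z)p(z)>0$ for all
$z$. Gollakota, Karmalkar and Klivans~\cite{GKK}, building on
\cite{Fel08,She11,MS22}, showed that learners restricted to correlational
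statistical queries (CSQ) cannot avoid this cost. They left open what happens for
general statistical queries (SQ).

To state their bound, let $f:\F^k\to\{-1,1\}$, let $n$ be a multiple of $k$, and
divide $[n]$ into $k$ consecutive blocks of equal size. The \emph{pattern matrix
class} $\cF_n(f)$ consists of the juntas $x\mapsto f(x_V+w)$ on $\F^n$, where $V$
contains one index from each block and $w\in\F^k$. By \cite[Theorem~4.1]{GKK}, if
$\tdeg(f)=d$, then a distribution-free learner that reaches error $1/3$ with $q$
correlational queries of tolerance $\tau<1/10$ has $q/\tau^2=\Omega((n/k)^d)$.

We keep $f$ fixed and let $n$ grow. The \emph{SQ exponent} $\sigma(f)$ is the
infimum of all $s$ such that, for all large $n$, some distribution-free learner for
$\cF_n(f)$ reaches error $1/3$ using general queries with $q/\tau^2\le n^s$. The
polynomial method gives $\sigma(f)\le\tdeg(f)$ (see Section~\ref{sec:sq}). Equality
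says that the CSQ bound extends to all SQ learners, up to $n^{o(1)}$.

One might hope to prove equality for all $f$, or to describe the functions for which
it holds, or to find another notion of degree that equals $\sigma$. Our main result
rules out the first hope, and every effective version of the other two.

\begin{theorem}\label{thm:main}
Fix an integer $d\ge19$. There is no algorithm that, given the truth table of a
Boolean function $f$ with $\tdeg(f)=d$, distinguishes the following cases, even
under the promise that one of them holds.
\begin{enumerate}[(a)]
\item For every tolerance $\tau$, every distribution-free SQ learner for $\cF_n(f)$
needs $n^{d-o(1)}\tau^2$ queries to reach error $1/3$. The SQ dimension of
$\cF_n(f)$ is at least $n^{d-o(1)}$.
\item There is $\gamma>0$ such that, for all large $n$, some distribution-free SQ
learner for $\cF_n(f)$ reaches error $1/3$ with at most $n^{d-\gamma}\tau^2$ queries
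of tolerance $\tau=\Theta(n^{-3})$. The SQ dimension of $\cF_n(f)$ is at most
$n^{d-\gamma}$.
\end{enumerate}
In particular, it is undecidable whether $\sigma(f)=\tdeg(f)$.
\end{theorem}

The input here is a single finite truth table, and each class $\cF_n(f)$ has
polynomial size. The lower bound in (a) holds under one distribution, which the
learner may know. The learner in (b) handles every $V\subseteq[n]$ of size $k$, so
the theorem also applies to the closure of $f$ under pattern restrictions.

The theorem forces the exponent to take values unlike those of a degree.

\begin{corollary}\label{cor:gap}
For every $d\ge19$ and every computable function $\beta$ from positive integers to
positive integers, there are $k$ and $f:\F^k\to\{-1,1\}$ with $\tdeg(f)=d$ and
\[ d-\frac1{\beta(k)}<\sigma(f)<d. \]
\end{corollary}

These results concern the exact exponent in the realizable setting. The saving
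$\gamma$ depends on $f$, and we do not rule out an algorithm that approximates
$\sigma(f)$.

Our functions are indicators of affine subspaces. A \emph{parity system} $\Pi$ of
width $t\ge1$ consists of a set of linear forms on $\F^k$, called \emph{checks},
each involving at most $t$ variables, together with one more linear form $h$. Put
$f_\Pi(z)=-1$ if all checks vanish at $z$ and $h(z)=1$, and $f_\Pi(z)=1$ otherwise.
Now let the variables take values in a vector space over $\F$, each in a list of $N$
vectors. The \emph{sumset exponent} $\kappa(\Pi)$ is the least $\kappa$ such that
$h$ always takes at most $N^\kappa$ values on the solutions of the checks. This
quantity determines the SQ exponent whenever it is at least $6t$.

\begin{theorem}\label{thm:formula}
For every parity system $\Pi$ of width $t$,
$\ \kappa(\Pi)\le\sigma(f_\Pi)\le\max\{\kappa(\Pi),6t\}$.
\end{theorem}

If $h$ is a sum of $d$ variables, then trivially $\kappa(\Pi)\le d$. Our main
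technical theorem shows that equality can express the solvability of arbitrary
quadratic matrix equations. Call a finite set $\cR$ of noncommutative polynomials
over $\F$ \emph{approximately solvable} if, for every $\eta>0$, one can substitute
$e\times e$ matrices over $\F$ for the variables, for some $e\ge1$, so that the
values of the polynomials have total rank at most $\eta e$.

\begin{theorem}\label{thm:encode}
Given $d\ge5$ and a finite set $\cR$ of noncommutative polynomials over $\F$ of
degree at most $2$, one can compute a parity system $\Pi$ of width $3$, with $h$ a
sum of $d$ variables, such that $\kappa(\Pi)=d$ if and only if $\cR$ is
approximately solvable.
\end{theorem}

The variables of $\Pi$ are rank-one $d\times d$ matrices with polynomial entries,
the checks record their additive relations, and $h$ is the identity matrix. A matrix
solution of $\cR$ gives extremal lists that are subspaces. The work is in the
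converse, where the lists are arbitrary sets. We use Shannon inequalities to find
two nearly independent random variables whose sum has small entropy. The polynomial
Freiman--Ruzsa theorem~\cite{GGMT} then supplies a subspace on which the required
matrices act.

\subsection{Related and prior work}

\paragraph{SQ versus the polynomial method}
Feldman~\cite{Fel08} separated distribution-free CSQ and SQ learning. Diakonikolas,
Kane and Ren~\cite{DKR} showed that the \emph{agnostic} bound of~\cite{GKK} fails
for general queries, by learning disjunctions with complexity
$2^{\tilde O(n^{1/3})}$. Patel~\cite{Pat} used their algorithm to obtain an
efficiently SQ-learnable class of superpolynomial dimension complexity. These are
the closest results on the learning side. Each shows that a particular measure
overestimates SQ complexity, which leaves room for a corrected measure.
Theorem~\ref{thm:main} applies to all computable candidates for the exact exponent.

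\paragraph{Characterizations of SQ complexity}
The SQ dimension~\cite{BFJ} and its refinements~\cite{Fel12,Fel17} characterize SQ
complexity through an optimization for each $n$. Our result concerns the growth rate
in $n$. For a fixed junta under a product distribution, Joshi, Misiakiewicz and
Srebro~\cite{JMS} showed that the cost $q/\tau^2$ of support recovery is governed by
an explicit integer, the leap exponent. Corollary~\ref{cor:gap} shows that no such
integer exists for distribution-free learning. The independence result of Ben-David
\emph{et al.}~\cite{BHM} is of a different kind, as it concerns an infinite domain
and the size of the continuum.

\paragraph{Sumsets and information inequalities}
The sumset exponent is a many-variable, characteristic-two version of the
sums--differences exponent of Katz and Tao~\cite{KT}. The passage from such problems
to entropy is standard; see~\cite{GR}. Undecidability is known for conditional
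information inequalities~\cite{Li,KY}, for almost multilinear matroids~\cite{KY},
for membership in the closed entropy cone~\cite{Yas}, and, in recent preprints, for
unconditional information inequalities~\cite{Bag1,Bag2}. Those problems allow
conditions on arbitrary joint entropies. Here we have only additive relations, one
common upper bound on the individual entropies, and one sum to maximize, so we need
a different encoding. Our source of undecidability, approximate representations of
Kharlampovich's group~\cite{Kha}, is borrowed from K\"uhne and Yashfe~\cite{KY}; see
also Slofstra~\cite{Slo}.

\section{Preliminaries}

\paragraph{Notation}
Vector spaces are over $\F$. We write $\langle f,g\rangle_D=\ex_D[fg]$,
$\sgn(0)=1$, and $\clip$ for the projection of $\mathbb R$ onto $[-1,1]$. Matrix
units are denoted $E_{ij}$. In statements about $n\to\infty$, the implicit constants
and $o(1)$ terms may depend on $f$.

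\subsection{Learning in the statistical query model}\label{sec:sq}

Let $x\sim D$ and let $y\in\{-1,1\}$ be the value of the target at $x$. A
statistical query~\cite{Kea} is a function $\phi(x,y)\in[-1,1]$, and the oracle may
return any number within $\tau$ of $\ex[\phi]$. A distribution-free learner may be
randomized. For every target, every $D$ and every valid oracle, it must output, with
probability at least $2/3$, a Boolean hypothesis of error at most $1/3$.

If a polynomial $p$ of degree $d$ sign-represents $f$, then under every $D$ some
parity of at most $d$ variables has correlation at least $\min|p|/\|\hat p\|_1$, in
absolute value, with the target. Boosting~\cite{AD} therefore learns $\cF_n(f)$ with
$O(n^d)$ queries of constant tolerance. Thus $\sigma(f)\le\tdeg(f)$.

The \emph{SQ dimension} $\sqdim(\cF)$ is the largest $m$ for which there are a
distribution $D$ and $f_1,\dots,f_m\in\cF$ with $|\langle f_i,f_j\rangle_D|\le1/m$
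for $i\ne j$. We recall the proof of the following standard bound~\cite{BFJ,Szo},
since the exact exponent matters to us.

\begin{lemma}\label{lem:sqdim}
A learner for $\cF$ with $q$ queries of tolerance $\tau$ has
$q/\tau^2\ge\sqdim(\cF)/3-9$.
\end{lemma}
\begin{proof}
The Gram matrix of $f_1,\dots,f_m$ has norm at most $2$, so
$\sum_i\langle f_i,g\rangle_D^2\le2$ whenever $|g|\le1$. Write a query as
$\phi_0(x)+y\phi_1(x)$, where $|\phi_1|\le1$. Let the oracle answer $\ex_D[\phi_0]$
whenever this is valid, which is the case for all but $2/\tau^2$ targets $f_i$. Fix
the learner's coins and consider the run in which all answers have this form. At
most $2q/\tau^2$ targets deviate from this run, and its output has correlation at
least $1/3$ with at most $18$ targets. Averaging over coins and targets gives
$2/3\le(2q/\tau^2+18)/m$.
\end{proof}

\subsection{Parity systems}

Let $\Pi$ be a parity system on $k$ variables. Its forms can be evaluated on $G^k$
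for any finite vector space $G$. A \emph{solution} is a tuple $c\in G^k$ at which
every check vanishes.

\begin{definition}[Sumset exponent]
Let $M_\Pi(N)$ be the maximum of
\[ \bigl|\{h(c): c\in L_1\times\dots\times L_k\text{ is a solution}\}\bigr| \]
over all finite vector spaces $G$ and all $L_1,\dots,L_k\subseteq G$ of size at most
$N$. Put $\kappa(\Pi)=\sup_{N\ge2}\log_N M_\Pi(N)$.
\end{definition}

Let $\wt(\Pi)$ be the least number of variables in a form $h'$ that differs from $h$
by a sum of checks.

\begin{lemma}\label{lem:basic}
If $\Pi$ has width $t$ and $\kappa=\kappa(\Pi)$, then
$N^{\kappa-o(1)}\le M_\Pi(N)\le N^\kappa$ and
\[ \kappa\le\wt(\Pi)\le\tdeg(f_\Pi)\le\max\{\wt(\Pi),t\}. \]
\end{lemma}
\begin{proof}
Cartesian products of lists give
$M_\Pi(N)\ge M_\Pi(N_0)^{\lfloor\log_{N_0}N\rfloor}$ for each $N_0\ge2$, which
proves the first claim. Let $h'$ attain $\wt(\Pi)$. It agrees with $h$ on solutions,
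so $M_\Pi(N)\le N^{\wt(\Pi)}$. Under the uniform distribution on solutions in
$\F^k$, the function $f_\Pi$ equals $(-1)^h$ and is orthogonal to all parities of
fewer than $\wt(\Pi)$ variables. So no polynomial of smaller degree sign-represents
it. Finally, $(-1)^{h'(z)}+\sum_a(1-(-1)^{a(z)})$, with $a$ ranging over the checks,
sign-represents $f_\Pi$.
\end{proof}

\subsection{Entropy and sumsets}

For random elements $Y,Y'$ of a finite vector space, the Ruzsa distance is
\[ \dist[Y;Y']=H(\tilde Y+\tilde Y')-\tfrac12H(Y)-\tfrac12H(Y'), \]
where $\tilde Y,\tilde Y'$ are independent copies. It is at least
$\frac12|H(Y)-H(Y')|$, and it does not increase under a linear map $\pi$
\cite[Proposition~4.1]{GGMT}. Hence
\begin{equation}\label{eq:proj}
|H(\pi Y)-H(\pi Y')|\le2\dist[Y;Y'].
\end{equation}
We use two more results. Both hold for any base of the logarithm.

\begin{lemma}[Entropic Balog--Szemer\'edi--Gowers; {\cite[Lemma~A.2]{GGMT}}]
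\label{lem:bsg}
If $Y,Y'$ are jointly distributed and $Z=Y+Y'$, then
\[ \ex_{z\sim Z}\dist[(Y\mid Z=z);(Y'\mid Z=z)]\le3I(Y;Y')+2H(Z)-H(Y)-H(Y'). \]
\end{lemma}

\begin{theorem}[Polynomial Freiman--Ruzsa; {\cite[Theorem~1.8]{GGMT}}]\label{thm:pfr}
For random elements $Y,Y'$ of a finite vector space over $\F$, there is a subspace
whose uniform distribution $U$ satisfies $\dist[Y;U]\le6\dist[Y;Y']$.
\end{theorem}

Together these results let us replace entropies by dimensions. For a linear map $Y$,
or a space $\cN$ of linear maps, $Y_S$ and $\cN_S$ denote the restrictions to a
subspace $S$ of the domain.

\begin{lemma}\label{lem:linear}
Let $Q,G$ be finite vector spaces. Let $Y,Y'\in\Hom(Q,G)$ and $K$ be random
variables on a finite set $\Omega$ with the uniform measure. Suppose that
\[ H(Y\mid K),\ H(Y'\mid K),\ H(Y+Y'\mid K)\le a+\delta,
\qquad H(Y,Y'\mid K)\ge2a-\delta. \]
Then there are a finite vector space $G'$, a subspace $\cN\subseteq\Hom(Q,G')$ and a
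real $\lambda>0$ such that
$|\lambda^{-1}\dim\cN_S-H(Y_S\mid K)|\le147\delta$ for every subspace $S\subseteq Q$.
\end{lemma}
\begin{proof}
Put $Z=Y+Y'$. The hypotheses give $I(Y;Y'\mid K)\le3\delta$ and
$I(Y;Z\mid K)\le3\delta$. For each value $\nu$ of $(K,Z)$, let $\Delta_\nu$ be the
distance between $(Y\mid\nu)$ and $(Y'\mid\nu)$. Applying Lemma~\ref{lem:bsg} for
each value of $K$ gives $\ex\Delta_\nu\le9\delta+3\delta$. By
Theorem~\ref{thm:pfr} and~\eqref{eq:proj}, there are subspaces
$\cN^\nu\subseteq\Hom(Q,G)$ with
$\bigl|H(Y_S\mid\nu)-\log|\cN^\nu_S|\bigr|\le12\Delta_\nu$ for every $S$. Thus
$\ex\log|\cN^\nu_S|$ is within $144\delta$ of $H(Y_S\mid K,Z)$, which is within
$3\delta$ of $H(Y_S\mid K)$. Take $G'=G^\Omega$,
$\cN=\prod_{o\in\Omega}\cN^{\nu(o)}$ and $\lambda=|\Omega|/\log2$. Then
$\lambda^{-1}\dim\cN_S=\ex\log|\cN^\nu_S|$.
\end{proof}

\section{Main theorem: sumset exponents via matrix equations}

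In this section we prove Theorem~\ref{thm:encode}. Let
$P=\F\langle g_1,\dots,g_m\rangle$ be the ring of noncommutative polynomials, and
let $P_s$ be the finite subspace of polynomials of degree at most $s$. Fix
$\cR\subseteq P_2$ and $d\ge5$.

\begin{definition}[The system $\Pi$]\label{def:system}
Let $\cU$ be the set of matrices in $\Mat_d(P_4)$ of the form $uv$, where the column
$u$ and the row $v$ have entries in $P_4$. The system has a variable $z_A$ for each
$A\in\cU$. Its checks are
\[ z_A+z_B+z_C\quad(A,B,C\in\cU,\ A+B+C=0),
\qquad z_{rE_{ij}}\quad(r\in\cR,\ i,j\in[d]), \]
and $h=z_{E_{11}}+\dots+z_{E_{dd}}$.
\end{definition}

This system is finite, has width $3$, and is computable from $\cR$ and $d$.

\subsection{From matrices to lists}

Let $\rho:P\to\Mat_e(\F)$ be a substitution with
$\sum_{r\in\cR}\rank\rho(r)\le\eta e$. The common kernel $W$ of the $\rho(r)$ has
dimension at least $(1-\eta)e$. Applying $\rho$ entrywise makes $\Mat_d(P)$ act on
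$G=(\F^e)^d$. For $A=uv\in\cU$, the map $\rho(A)=\rho(u)\rho(v)$ factors through
$\F^e$, so its image $L_A$ has at most $2^e$ elements. For each $\xi\in W^d$, the
tuple $c_A=\rho(A)\xi$ is a solution in these lists, and $h(c)=\xi$. Hence
$\kappa(\Pi)\ge(1-\eta)d$. If $\cR$ is approximately solvable, it follows that
$\kappa(\Pi)=d$.

\subsection{From lists to entropy inequalities}

Now suppose $\kappa(\Pi)=d$, and let $\eps>0$ be small. For some $N\ge2$ there are
lists of size at most $N$ containing at least $N^{d-\eps}$ solutions with distinct
values of $h$. Let $c$ be uniform on these solutions, and define
\[ X:\Mat_d(P_4)\to G,\qquad X(A)=\sum_{i,j}c_{A_{ij}E_{ij}}. \]
The three-term checks make $X$ linear. They also give $X(uv)=c_{uv}$ for $uv\in\cU$:
split off the entries of $v$ one at a time, and then those of $u$, noting that each
intermediate matrix lies in $\cU$.

We measure entropy in base $N$. Inside an entropy, a matrix $A$ stands for $X(A)$,
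and a set of matrices stands for the tuple of their images. From now on we use only
that $X$ is a random linear map with
\begin{equation}\label{eq:X}
H(A)\le1\ \ (A\in\cU),\qquad H(I)\ge d-\eps,\qquad X(rE_{ij})=0\ \ (r\in\cR).
\end{equation}
The symbols $\lesssim$, $\gtrsim$ and $\approx$ allow an additive error $O(\eps)$,
with a constant depending only on $d$ and $m$. A set $\mathcal S$ of matrices
\emph{determines} $A$ if $H(A\mid\mathcal S)\approx0$. This relation is transitive,
and $\mathcal S$ determines every sum of matrices that it determines. We apply these
rules a number of times bounded in terms of $d$ and $m$.

A \emph{frame} consists of columns $u_1,\dots,u_d$ and rows $v_1,\dots,v_d$, with
entries in $P_1$, such that $\sum_iu_iv_i=I$. We write $F_{ij}=u_iv_j$. The standard
frame consists of the unit vectors and has $F_{ij}=E_{ij}$. For $i\ne j$ and
$a\in P$, the \emph{$(i,j,a)$-shear} replaces $v_i$ by $v_i+av_j$ and $u_j$ by
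$u_j+u_ia$. In characteristic two,
\begin{equation}\label{eq:shear}
u_i(v_i+av_j)+(u_j+u_ia)v_j=F_{ii}+F_{jj}.
\end{equation}
So a shear of a frame is a frame, provided its entries remain in $P_1$.

\begin{lemma}\label{lem:frame}
In every frame:
\begin{enumerate}[(a)]
\item $H(\sum_{i\in J}F_{ii})\approx H((F_{ii})_{i\in J})\approx|J|$ for all
$J\subseteq[d]$;
\item $\{F_{ii},F_{jj}\}$ determines $u_iav_j$ for all $i\ne j$ and $a\in P_2$.
\end{enumerate}
\end{lemma}
\begin{proof}
By~\eqref{eq:X}, $d-\eps\le H(\sum_{i\in J}F_{ii})+d-|J|$. Also
$H(\sum_{i\in J}F_{ii})\le H((F_{ii})_{i\in J})\le|J|$. This gives (a).

The two terms on the left of~\eqref{eq:shear} belong to $\cU$, so their joint
entropy is at most $2$. Their sum has entropy $\approx2$ by (a), and therefore
determines both. The first term is $F_{ii}+u_iav_j$, which gives (b).
\end{proof}

The next lemma is the main step. Its second part bounds the joint entropy of a whole
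family of matrices by that of a single matrix.

\begin{lemma}\label{lem:key}
In every frame, for distinct $i,j,l$,
\begin{align}
H(F_{il}\mid F_{ii})+H(F_{lj}\mid F_{jj})&\gtrsim1,\label{eq:key1}\\
H(\{u_iav_j:a\in P_2\}\mid F_{ii})&\lesssim H(F_{il}\mid F_{ii}).\label{eq:key2}
\end{align}
\end{lemma}
\begin{proof}
Relabel so that $(i,j,l)=(1,2,3)$, and put $\cZ=\{u_1av_2:a\in P_2\}$. Form three new
frames by applying the $(3,2,1)$-shear, the $(1,3,1)$-shear, and both shears in that
order. Their first two column--row pairs are, respectively,
\begin{gather*}
(u_1,v_1),\ (u_2+u_3,v_2);\qquad (u_1,v_1+v_3),\ (u_2,v_2);\\
(u_1,v_1+v_2+v_3),\ (u_2+u_3,v_2).
\end{gather*}
Put $B=F_{22}+F_{32}\in\cU$. Lemma~\ref{lem:frame}(b), applied to the original frame
and these three, shows that
\begin{enumerate}[(i)]
\item $\{F_{11},F_{22}\}$ determines $F_{21}$ and $\cZ$, which contains $F_{12}$;
\item $\{F_{11},B\}$ determines $F_{21}+F_{31}$ and $\cZ$;
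\item $\{F_{11}+F_{13},F_{22}\}$ determines $F_{21}+F_{23}$;
\item $\{F_{11}+F_{12}+F_{13},B\}$ determines
$F_{21}+F_{22}+F_{23}+F_{31}+F_{32}+F_{33}$.
\end{enumerate}
Using these in turn, $\{F_{11},F_{22},F_{13},F_{32}\}$ determines $F_{12}$ and
$F_{21}$, then $F_{31}$, then $F_{23}$, and finally $F_{33}$. By
Lemma~\ref{lem:frame}(a),
\begin{equation}\label{eq:chain}
\begin{split}
1\approx H(F_{33}\mid F_{11},F_{22})&\lesssim H(F_{13},F_{32}\mid F_{11},F_{22})\\
&\le H(F_{13}\mid F_{11})+H(F_{32}\mid F_{11},F_{22}).
\end{split}
\end{equation}
This implies~\eqref{eq:key1}. Next, using (i) and then (ii),
\begin{align*}
H(F_{32}\mid F_{11},F_{22})=H(B\mid F_{11},F_{22})
&\lesssim H(B\mid F_{11},\cZ)\\
&=H(B,\cZ\mid F_{11})-H(\cZ\mid F_{11})\lesssim1-H(\cZ\mid F_{11}).
\end{align*}
Substituting this in~\eqref{eq:chain} gives~\eqref{eq:key2}.
\end{proof}

We cannot tell which term of~\eqref{eq:key1} is large. The reason is that matrices
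can act on columns or on rows, and $X$ may mix the two actions. (The same ambiguity
arises for Jordan homomorphisms of matrix rings~\cite{JR}.) We deal with it by
symmetry.

Let $p\mapsto p^*$ reverse every monomial, and let $A^*$ be the transpose of $A$ with
its entries reversed. This operation preserves $\cU$ and $I$, so $A\mapsto X(A^*)$
satisfies~\eqref{eq:X} for $\cR^*=\{r^*:r\in\cR\}$. A substitution $\rho$ for $\cR^*$
gives the substitution $p\mapsto\rho(p^*)^{\mathsf T}$ for $\cR$, with the same
ranks. So we are free to make this replacement, and also to permute the indices
in~$[d]$. By~\eqref{eq:key1}, one of $H(E_{13}\mid E_{11})$ and
$H(E_{32}\mid E_{22})$ is $\gtrsim1/2$. Applying $*$ and swapping the indices $1,2$
turns the second into the first. We may therefore assume
\[ \alpha:=H(E_{13}\mid E_{11})\gtrsim1/2. \]

\begin{lemma}\label{lem:row}
For distinct $j,l\in\{2,3,4,5\}$ and $b\in P_1$,
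\begin{align}
H(\{aE_{1j}+abE_{1l}:a\in P_2\}\mid E_{11})&\lesssim\alpha,\label{eq:row1}\\
H(E_{12},E_{13},E_{14},E_{15}\mid E_{11})&\gtrsim4\alpha.\label{eq:row2}
\end{align}
\end{lemma}
\begin{proof}
The $(j,l,b)$-shear of the standard frame leaves $u_1,v_1,v_l$ unchanged.
By~\eqref{eq:key2} in this frame, with $i=1$, the left side of~\eqref{eq:row1} is
$\lesssim H(E_{1l}\mid E_{11})$. Taking $b=0$ shows
$H(E_{1j}\mid E_{11})\lesssim H(E_{1l}\mid E_{11})$ for all $j\ne l$. All these
quantities are thus $\approx\alpha$, and~\eqref{eq:row1} follows.

By Lemma~\ref{lem:frame}, $H(E_{jj},E_{1j}\mid E_{11})\approx1$, so
$H(E_{jj}\mid E_{11},E_{1j})\approx1-\alpha$. Hence
\[ 4\approx H(E_{22},\dots,E_{55}\mid E_{11})
\lesssim H(E_{12},\dots,E_{15}\mid E_{11})+4(1-\alpha).\qedhere \]
\end{proof}

\subsection{From entropy inequalities to matrices}

Put $K=X(E_{11})$, and define $Y_j:P_2\to G$ by $Y_j(a)=X(aE_{1j})$. These maps
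vanish on $\cR$, so $Y=(Y_2,Y_3)$ and $Y'=(Y_4,Y_5)$ can be regarded as linear maps
on $Q=(P_2/\operatorname{span}\cR)^2$. By~\eqref{eq:row1} with $b\in\{0,1\}$, each of
$Y$, $Y'$ and $Y+Y'$ has entropy $\lesssim2\alpha$ given $K$. By~\eqref{eq:row2},
$H(Y,Y'\mid K)\gtrsim4\alpha$.

Apply Lemma~\ref{lem:linear}. We obtain $\lambda>0$ and a space $\cN$ of pairs
$(y_2,y_3)$ of linear maps $P_2\to G'$ that vanish on $\cR$. In the rest of this
section, all dimensions and codimensions are divided by $\lambda$. For a linear map
$y$ on $P_2$ and $b\in\{1,g_1,\dots,g_m\}$, define
\[ y^b:P_1\to G',\qquad y^b(a)=y(ab). \]
In particular $y^1$ is the restriction of $y$ to $P_1$. Lemma~\ref{lem:row} and
subadditivity give $H(Y_j\mid K)\approx\alpha$ and
$H(Y\mid K)\approx H(Y_2(1),Y_3(1)\mid K)\approx2\alpha$. These facts
and~\eqref{eq:row1} concern restrictions of $Y$ to subspaces of $Q$, so they transfer
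to $\cN$:
\begin{enumerate}[(1)]
\item $\cN$ has dimension $\approx2\alpha$, and each of its two coordinate
projections has dimension $\approx\alpha$;
\item the image of $\cN$ under $(y_2,y_3)\mapsto(y_2(1),y_3(1))$ has dimension
$\approx2\alpha$;
\item for each $b$, its image under $(y_2,y_3)\mapsto y_2^1+y_3^b$ has dimension
$\lesssim\alpha$.
\end{enumerate}

By (1), both $\{y:(y,0)\in\cN\}$ and $\{y:(0,y)\in\cN\}$ have dimension
$\approx\alpha$. By (1) and (2), evaluation at $1$ has a kernel of dimension
$\approx0$ on each. Choose complements $\mathcal T$ and $\cM$ of these two kernels,
respectively. Both have dimension $\approx\alpha$, and evaluation at $1$ is injective
on both. In particular $\mathcal T^1$ and $\cM^1$ have dimension $\approx\alpha$,
where $\cM^b=\{y^b:y\in\cM\}$ and $\mathcal T^1$ is defined likewise.

By (3), $\mathcal T^1+\cM^b$ has dimension $\lesssim\alpha$, so each $\cM^b$ has
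dimension $\approx0$ modulo $\mathcal T^1$. Therefore $\sum_b\cM^b$ has dimension
$\lesssim\alpha$, and $\cM^1$ has codimension $\approx0$ in this sum. It follows that
\[ \cM_0=\{y\in\cM:y^{g_i}\in\cM^1\text{ for all }i\} \]
has codimension $\approx0$ in $\cM$. For $y\in\cM_0$, let $\rho(g_i)y$ be the unique
element of $\cM$ whose restriction to $P_1$ is $y^{g_i}$. Extend each $\rho(g_i)$ to
a linear operator on $\cM$. This defines a substitution $\rho$.

The subspace $\cM_1=\{y\in\cM_0:\rho(g_j)y\in\cM_0\text{ for all }j\}$ also has
codimension $\approx0$. For $y\in\cM_1$,
\[ (\rho(g_i)y)(1)=y(g_i),\qquad
(\rho(g_i)\rho(g_j)y)(1)=(\rho(g_j)y)(g_i)=y(g_ig_j). \]
Hence $(\rho(p)y)(1)=y(p)$ for all $p\in P_2$. For $r\in\cR$ we have $y(r)=0$, so
$\rho(r)y=0$ by injectivity of evaluation. Thus every $\rho(r)$ vanishes on a
subspace of codimension $O(\eps)$ in $\cM$, whose dimension is at least
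$1/2-O(\eps)$. Since $\eps$ is arbitrary, $\cR$ is approximately solvable. This
proves Theorem~\ref{thm:encode}.\qed

\section{SQ bounds for PAC learning in terms of the sumset exponent}

The lower bound turns the lists into a hard distribution.

\begin{lemma}\label{lem:lower}
For every parity system $\Pi$ on $k$ variables,
$\sqdim(\cF_n(f_\Pi))\ge M_\Pi(n/k)$.
\end{lemma}
\begin{proof}
Take lists $L_1,\dots,L_k\subseteq G$ attaining $M_\Pi(n/k)$. Label the indices $j$
in block $i$ by vectors $\ell_j\in L_i$, using every vector at least once. Let $D$ be
the law of $x=(\xi(\ell_j))_{j\in[n]}$ for a uniformly random linear functional
$\xi:G\to\F$. Given a solution $c$ in the lists, choose $V$ so that its $i$th index
has label $c_i$. Then $x_V=(\xi(c_i))_i$ satisfies every check, so
$f_\Pi(x_V)=(-1)^{\xi(h(c))}$. Solutions with distinct values of $h$ thus give
orthogonal functions under $D$.
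\end{proof}

For the upper bound we first show how to search among $M$ candidates with roughly
$M\tau^2$ queries. The candidates are tested in groups. They may be highly
correlated, which causes false alarms, and we charge each alarm to a drop in squared
loss. Grouped queries are used in~\cite{JMS}, and the potential argument follows
Feldman~\cite{Fel12}.

\begin{lemma}\label{lem:search}
Let $\varphi_1,\dots,\varphi_M$ be known Boolean functions, one of which has error at
most $1/100$. If $\tau$ is at most a small absolute constant, then
$O(M\tau^2\log(1/\tau)+\tau^{-4})$ queries of tolerance $\tau$ suffice to find a
hypothesis of error at most $1/3$, with probability at least $2/3$.
\end{lemma}
\begin{proof}
To \emph{test} a hypothesis is to query its error, and to halt and output it if the
answer is at most $1/4$. For $\tau\le1/100$, every output has error at most $0.26$,
every rejected hypothesis has error above $0.24$, and the good candidate $\varphi^*$
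is never rejected.

Put $\Lambda=1/(100\tau)$ and $s=\lfloor\Lambda^2/(8\ln\Lambda)\rfloor$, and split the
candidates into $\lceil M/s\rceil$ groups of size at most $s$. We maintain a function
$\psi(x)\in[-1,1]$, initially $0$, and write $r=y-\psi(x)$. We test $\sgn\psi$ at the
start and after every change. For each group, we run the following trial three times.
\begin{quote}
Let $S$ be the sum of the members of the group with fresh uniformly random signs, and
put $\theta=\clip(S/\Lambda)$. Estimate $\ex[r\theta]$ within $2\tau$ using one query.
If the estimate has absolute value at least $10\tau$, raise an \emph{alarm}: test
every member of the group, and then replace $\psi$ by $\clip(\psi\pm8\tau\theta)$,
using the sign of the estimate.
\end{quote}
At an alarm we have $\pm\ex[r\theta]\ge8\tau$, so the update lowers $\ex[r^2]$ by at
least $128\tau^2-64\tau^2$. Initially $\ex[r^2]=1$, so there are at most
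$1/(64\tau^2)$ alarms. The number of queries is therefore $O(M/s+s/\tau^2)$, as
claimed.

Now consider a trial for the group of $\varphi^*$, conditioned on the past. Since
$\sgn\psi$ was rejected, $\ex[ry]=\ex[1-y\psi]\ge0.24$. Hence
$\ex[r\varphi^*]\ge0.24-4/100=1/5$. Flipping the sign of $\varphi^*$ changes
$\ex[rS]$ by at least $2/5$, so $|\ex[rS]|\ge1/5$ with probability at least $1/2$
over the signs.

For each $x$, Hoeffding's inequality bounds the mean of $|S(x)/\Lambda-\theta(x)|$
over the signs by
\[ (s/\Lambda)\cdot2e^{-\Lambda^2/(2s)}\le2\Lambda^{-3}\le\tau/10. \]
By Markov's inequality, $\ex_D|S/\Lambda-\theta|\le\tau$ with probability at least
$9/10$. So with probability at least $2/5$ we have
$|\ex[r\theta]|\ge20\tau-2\tau$. An alarm is then raised and the algorithm halts. The
failure probability is at most $(3/5)^3<1/3$.
\end{proof}

The learner obtains its candidates from the short parity relations in the data. It
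finds these by the usual elimination algorithm for conjunctions~\cite{Kea}.

\begin{lemma}\label{lem:upper}
Let $\Pi$ have width $t$. For all large $n$, the functions $x\mapsto f_\Pi(x_V+w)$,
with $V\subseteq[n]$ of size $k$ and $w\in\F^k$, have a distribution-free learner
with tolerance $\tau=1/(400(n+1)^t)$ and
\[ q/\tau^2=O\bigl(n^{\kappa(\Pi)}\log n+n^{6t}\bigr). \]
\end{lemma}
\begin{proof}
There are at most $2(n+1)^t$ affine functions $\ell:\F^n\to\F$ that involve at most
$t$ variables. For each, query $\pr[y=-1,\ \ell(x)=1]$, and keep $\ell$ if the answer
is at most $\tau$. Let $T\subseteq\F^n$ be the common zero set of the functions kept.
A union bound gives
\[ \pr[y=-1,\ x\notin T]\le2(n+1)^t\cdot2\tau=1/100. \]
Let $G$ be the space of functions $T\to\F$, and let $L\subseteq G$ consist of the
restrictions of the $2n$ literals $x_j$ and $x_j+1$. For each value $g=h(c)$ attained
on a solution $c\in L^k$, form the candidate that equals $(-1)^{g(x)}$ on $T$ and $1$
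elsewhere. There are at most $M_\Pi(2n)\le(2n)^{\kappa(\Pi)}$ candidates, and listing
them takes no queries.

Let $(V,w)$ describe the target. For every check $a$, the function $a(x_V+w)$
vanishes whenever $y=-1$, so it was kept. The literals of the target therefore form a
solution in $L^k$. Its candidate agrees with the target on $T$, and so has error at
most $1/100$. Lemma~\ref{lem:search} finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:formula}]
By Lemmas~\ref{lem:sqdim}, \ref{lem:lower} and~\ref{lem:basic}, every learner has
\begin{equation}\label{eq:sandwich}
3q/\tau^2+27\ \ge\ \sqdim(\cF_n(f_\Pi))\ \ge\ n^{\kappa(\Pi)-o(1)}.
\end{equation}
Lemma~\ref{lem:upper} gives the upper bound.
\end{proof}

\section{Undecidability of the SQ exponent}

We reduce from the following word problem, in the manner of~\cite{KY}.

\begin{theorem}[Kharlampovich~\cite{Kha}]\label{thm:kha}
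There is a finitely presented solvable group $\Gamma$ for which no algorithm decides
whether a given word represents the identity.
\end{theorem}

\begin{lemma}\label{lem:word}
From a word $\omega$ in the generators of $\Gamma$ and their inverses, one can compute
a finite set $\cR_\omega$ of polynomials of degree at most $2$ that is approximately
solvable if and only if $\omega\ne1$ in $\Gamma$.
\end{lemma}
\begin{proof}
Take variables $s,\bar s$ for each generator $s$, and four more variables
$b_1,\dots,b_4$. Read group words as monomials, with $\bar s$ in place of $s^{-1}$.
Consider the polynomials $s\bar s+1$ and $\bar ss+1$, the polynomial $u+1$ for each
relator $u$, and
\begin{equation}\label{eq:nontrivial}
b_1(\omega+1)b_2+b_3(\omega+1)b_4+1.
\end{equation}

Suppose $\omega=1$ in $\Gamma$. Then $\omega+1$ lies in the two-sided ideal generated
by these polynomials, and so does $1$, by~\eqref{eq:nontrivial}. Write
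$1=\sum_{j=1}^Jp_jr_jp_j'$, with each $r_j$ one of our polynomials. Every substitution
$\rho$ of $e\times e$ matrices has $e\le J\max_j\rank\rho(r_j)$. So the set is not
approximately solvable.

Suppose $\omega\ne1$. Solvable groups are amenable, so there is a sequence of finite
nonempty sets $\Phi\subseteq\Gamma$ with $|g\Phi\setminus\Phi|=o(|\Phi|)$ for each
$g\in\Gamma$. For each generator $s$, extend the partial map $x\mapsto sx$ on $\Phi$
to a permutation. Substitute its matrix for $s$, and the inverse matrix for $\bar s$.
Each fixed word then acts by left multiplication on all but $o(|\Phi|)$ points. Hence
$\rho(u)+I$ has rank $o(|\Phi|)$ for every relator $u$, and $\rho(\omega)$ has
$o(|\Phi|)$ fixed points. The rank of $\rho(\omega)+I$ is $|\Phi|$ minus the number of
cycles, so it is at least $(1/2-o(1))|\Phi|$. Every matrix of at most this rank has
the form $B(\rho(\omega)+I)B'$. We can therefore make the first two terms
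of~\eqref{eq:nontrivial} projections onto disjoint sets of $(1/2-o(1))|\Phi|$
coordinates. Then~\eqref{eq:nontrivial} has rank $o(|\Phi|)$, and the set is
approximately solvable.

It remains to lower the degree. While some monomial has degree above $2$, replace one
factor $gg'$ in it by a new variable $g''$, and add the polynomial $g''+gg'$. This
preserves approximate solvability in both directions. In one direction we substitute
$g''=gg'$. In the other, the rank of the old polynomial is at most the sum of the
ranks of the modified and the added ones.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Given $\omega$, let $\Pi_\omega$ be the system that Theorem~\ref{thm:encode} assigns
to $\cR_\omega$ and $d$. Put $f_\omega=f_{\Pi_\omega}$ and
$\kappa_\omega=\kappa(\Pi_\omega)$. The truth table of $f_\omega$ is computable from
$\omega$, and $\kappa_\omega\le\wt(\Pi_\omega)\le d$.

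If $\omega\ne1$, then $\kappa_\omega=d$. Lemma~\ref{lem:basic} gives
$\tdeg(f_\omega)=d$, and~\eqref{eq:sandwich} gives (a). If $\omega=1$, then
$\kappa_\omega<d$. Lemma~\ref{lem:upper} with $t=3$, together
with~\eqref{eq:sandwich}, gives (b) for any positive
$\gamma<d-\max\{\kappa_\omega,18\}$.

Suppose an algorithm distinguished (a) from (b) for functions of threshold degree
$d$. Given $\omega$, compute $\tdeg(f_\omega)$ by linear programming. If it differs
from $d$, then $\omega=1$. Otherwise the algorithm tells us whether $\omega=1$. This
contradicts Theorem~\ref{thm:kha}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:gap}]
Suppose the corollary fails for $d$ and $\beta$, and let $k_\omega$ be the number of
variables of $f_\omega$. We claim that $\omega\ne1$ if and only if
\[ \tdeg(f_\omega)=d\qquad\text{and}\qquad\kappa_\omega>d-1/\beta(k_\omega). \]
The forward direction was shown above. Conversely, these conditions give
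$\sigma(f_\omega)\ge\kappa_\omega>d-1/\beta(k_\omega)$. By our supposition
$\sigma(f_\omega)\ge d$, so (b) fails and $\omega\ne1$.

When the two conditions hold, they can be confirmed in finite time, by linear
programming and by a search over finite vector spaces and lists. When $\omega=1$, this
can be confirmed by a search over consequences of the relators. Running both searches
decides the word problem of $\Gamma$, a contradiction.
\end{proof}

\end{document}
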